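# Sharp limits on time averaging for deciding between two signal values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much longer a finite Markov sensor must be observed if it decides between two known values of a static signal from its time-averaged occupations instead of its full trajectory. This delay is the ratio of the long-time error exponents. We assume that the signal never shifts a rate and its reverse in the same direction. For two-state sensors, we obtain the largest ratio in closed form at every signal strength. For a receptor, it tends to the familiar factor two for weak signals and to five for strong ones. The same function bounds every mass-action receptor for one ligand species, whatever its number of states and its driving. Five is also the sharp bound for equilibrium networks. With both competing ligands and driving, no universal constant exists: for mass-action receptors with cycle affinities at most $\mathcal A$, the worst ratio is $\mathcal A/(4\ln2)+O(\sqrt{\mathcal A})$.

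## I. Introduction

A cell can infer a concentration from the fraction of time a receptor is occupied, as analyzed by Berg and Purcell [1]. Endres and Wingreen showed that the full record of binding events halves the variance of this estimate [2]. Hartich and Seifert traced the factor two to an asymmetry parameter $\alpha$, which describes how the signal is shared between a rate and its reverse [3]. They found that time averaging of a two-state sensor needs an observation time longer by the factor

$$4\alpha^2-4\alpha+2. \tag{1}$$

For $0\le\alpha\le1$ this factor is at most two, which corresponds to half a bit. They also showed that it persists for broad signal densities.

Work on multi-state receptors has related the variance of time averages to dissipation [4,5], and the factor two reappears in Gaussian information rates [6]. These comparisons, like Eq. (1), rest on typical fluctuations. A decision between two distinct concentrations fails through rare fluctuations. Such decisions have been studied with likelihood ratio tests [7–9], whose error exponent for Markov processes is classical [10,11]. It is also known which Markov chains can be distinguished at all by their occupation times [12]. To our knowledge, the delay caused by deciding from occupation times has not been bounded.

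In this paper, we show that the factor two does not bound this delay, and we find what replaces it. The results cover two-state sensors, equilibrium networks, and driven mass-action receptors. They include competing signals and non-equilibrium affinities, two directions proposed in Ref. [3].

Section II defines the decision problem, and Sec. III states the four main results. Section IV treats the linear noise approximation, and Sec. V concludes. Appendix A expresses the error exponents through rate functions. Appendices B–E prove the four results in turn.

## II. Model

The sensor is a Markov jump process $y_t$ on a finite connected graph. A static signal selects one of two known sets of rates $w^k_{ij}$, with $k=0,1$ equally likely. Both sets are positive in both directions of every edge. The initial state is independent of $k$, and $k_{\rm B}T=1$.

On an edge whose free energy difference the signal shifts by $x$, we write

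$$w^1_{ij}=w^0_{ij}\,e^{(1-\alpha)x},\qquad w^1_{ji}=w^0_{ji}\,e^{-\alpha x}. \tag{2}$$

This is the finite-difference form of the parameter $\alpha$ of Ref. [3]. Both $x$ and $\alpha$ may depend on the edge. The range $0\le\alpha\le1$ means that a rate and its reverse never both increase or both decrease.

By a *receptor* we mean the following special case. Each state carries a number of bound ligands of each species $\ell$. A transition binds one ligand, releases one ligand, or changes none of these numbers. The signal multiplies all binding rates of species $\ell$ by a concentration ratio $c_\ell$ and leaves all other rates unchanged.

A receptor need not obey detailed balance. The affinity of a directed simple cycle is the sum of $\ln(w^k_{ij}/w^k_{ji})$ along it. For a receptor it does not depend on $k$.

Let $P_t$ be the smallest probability of a wrong decision based on the trajectory up to time $t$. Let $\tilde P_t$ be the same quantity based on $y_0$ and the times $\hat\tau_i$ spent in all the individual states. The error exponents are

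$$C=-\lim_{t\to\infty}\frac{\ln P_t}{t},\qquad \tilde C=-\lim_{t\to\infty}\frac{\ln \tilde P_t}{t}\le C. \tag{3}$$

To reach the same small error, time averaging thus needs asymptotically $C/\tilde C$ times as long. This ratio is the counterpart of Eq. (1). Appendix A shows that the limits exist and that the ratio is unchanged for an array of $N$ independent copies with pooled occupation times.

## III. Main results

We begin with a two-state sensor obeying Eq. (2) with $x>0$ and $0\le\alpha\le1$. Put $\kappa=|2\alpha-1|$, $z=x/4$, and

$$\chi(h)=\cosh h-L+L\ln L,\qquad L=\frac{\sinh h}{h},$$

with $\chi(0)=0$. Our **first main result** is that the maximum over the two rates $w^0$ is

$$\max\frac{C}{\tilde C}=K_\alpha(x)\equiv1+\chi(\kappa z)\,\frac{\cosh z+\cosh\kappa z}{\sinh^2z}. \tag{4}$$

For weak signals,

$$K_\alpha(x)=4\alpha^2-4\alpha+2+\frac{\kappa^2(13\kappa^2-3)}{576}\,x^2+O(x^4),$$

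which recovers Eq. (1). For a receptor, $\alpha=0$, we have

$$2<K_0(x)<5,\qquad \lim_{x\to0}K_0(x)=2,\qquad\lim_{x\to\infty}K_0(x)=5. \tag{5}$$

The approach to five is slow. Concentration ratios $10$, $10^3$ and $10^6$ give $2.09$, $2.60$ and $3.31$.

The restriction on $\alpha$ is necessary. For each $\alpha\notin[0,1]$, the worst ratio diverges as $x\to\infty$, although Eq. (1) stays finite.

The origin of the factor five can be seen in the detection of a ligand. Let the release rate be $r$, let $w^1_{01}=w$, and send $w^0_{01}\to0$ after $t\to\infty$. Then

$$C\to\min(w,r),\qquad \tilde C\to\frac{wr}{w+4r}. \tag{6}$$

At $w=r$, time averaging is misled by an occupancy of $1/5$. At low concentration this occupancy comes from a long bound interval, and at high concentration from many short ones. The trajectory distinguishes the two cases.

Our **second main result** is that internal structure cannot make a receptor worse in this respect. Every receptor for one ligand species with concentration ratio $c\ne1$ satisfies

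$$C\le K_0(|\ln c|)\,\tilde C. \tag{7}$$

This holds for any number of states and binding sites and for any affinities. By Eq. (4), the bound is attained for every $c$.

Next, consider any network that obeys detailed balance for both signal values. Suppose that every edge satisfies Eq. (2) with $|2\alpha-1|\le\kappa\le1$, where the shifts $x$ may have any size and sign. Our **third main result** is

$$C\le(1+4\kappa^2)\,\tilde C\le5\,\tilde C. \tag{8}$$

The constant five is optimal by Eq. (5). The bound covers cooperative receptor clusters and any number of competing ligands at equilibrium. If $\alpha=1/2$ on all edges, time averaging reaches the optimal exponent.

Finally, we allow competing ligands and driving together. Let $\mathcal K(\mathcal A)$ be the smallest constant such that $C\le\mathcal K(\mathcal A)\tilde C$ for all receptors, with any number of species, whose cycle affinities are at most $\mathcal A$. Equations (5) and (8) give $\mathcal K(0)=5$. Our **fourth main result** is

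$$\mathcal K(\mathcal A)=\frac{\mathcal A}{4\ln2}+O(\sqrt{\mathcal A})\qquad(\mathcal A\to\infty). \tag{9}$$

Two species suffice to reach this slope. The extremal receptor is a driven cycle that either ligand can complete, and the signal exchanges one ligand for the other. Each completed cycle reveals the signal to an observer of the trajectory. Misleading this observer requires stalling the cycle, which costs $\mathcal A/4$ per unit current in the exponent. The occupation times become ambiguous while the cycle keeps running, at a cost of only $\ln2$ per unit current.

## IV. Continuous approximation schemes

For weak signals, the linear noise approximation retains the same information as time averaging [3]. This correspondence does not extend to decisions between distant signals.

Replace an array of $N$ two-state receptors by one Ornstein–Uhlenbeck process for each signal value. The time-averaged occupancy per receptor is then Gaussian. At long times it has mean $\mu_k=w^k_{01}/\omega_k$ and variance $\sigma_k^2/(Nt)$, where $\omega_k=w^k_{01}+r$ and $\sigma_k^2=2\mu_k(1-\mu_k)/\omega_k$. The best threshold equalizes the two Gaussian tail exponents. The resulting exponent per receptor is

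$$C^{\rm lin}=\frac{(\mu_1-\mu_0)^2}{2(\sigma_0+\sigma_1)^2}\to\frac{w(w+r)}{4r}$$

in the limit of Eq. (6). Hence $C^{\rm lin}/C\to\infty$ for $w/r\to\infty$. The approximation can thus predict decisions arbitrarily faster than the exact trajectory permits.

## V. Conclusion

For decisions between two signal values, time averaging is at most five times slower than optimal inference in two classes of sensors. These are receptors for one ligand species at any driving, and equilibrium networks with $0\le\alpha\le1$. In both classes, the two-state receptor already approaches this limit. Driven receptors with competing ligands can be worse, by a factor that grows linearly with the affinity.

Two finer questions remain open. We have shown that Eq. (8) is optimal only at $\kappa=0$ and $\kappa=1$, and we have not determined the subleading term in Eq. (9).

## Appendix A: Error exponents

### 1. Rate functions

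Let $D(a\|b)=a\ln(a/b)-a+b$, which is nonnegative and jointly convex. A flow $q_{ij}\ge0$ is *balanced* if inflow equals outflow at every state. Let $\hat p=\hat\tau/t$, and let $\hat q_{ij}$ be the number of jumps $i\to j$ per unit time.

We use the following theorem [13; 14, Theorem 2.7]. For a finite irreducible chain with any initial state, $(\hat p,\hat q)$ obeys a large deviation principle with the good convex rate function

$$R_k(p,q)=\sum_{ij}D(q_{ij}\|p_iw^k_{ij})$$

for balanced $q$, and $R_k=\infty$ otherwise. The rate function of $\hat p$ is $R_k(p)=\min_qR_k(p,q)$. We claim that

$$C=\inf_{p,q}\max_kR_k(p,q),\qquad\tilde C=\inf_p\max_kR_k(p). \tag{A1}$$

By convexity, both infima may be restricted to $p>0$.

The likelihood ratio of a path is $e^{t\Lambda(\hat p,\hat q)}$, where

$$\Lambda(p,q)=\sum_{ij}\Big[q_{ij}\ln\frac{w^1_{ij}}{w^0_{ij}}-p_i(w^1_{ij}-w^0_{ij})\Big].$$

This function equals $R_0-R_1$ wherever these are finite. Since $2P_t=\langle e^{t\min(0,\Lambda)}\rangle_{k=0}$, Varadhan's lemma gives the first formula in Eq. (A1).

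Now let $T\ge0$ be smaller than the second infimum. The compact convex sets $\{p:R_k(p)\le T\}$ are disjoint, so a hyperplane strictly separates them. Deciding by the side on which $\hat p$ falls gives an exponent of at least $T$.

For the converse, fix an initial state of positive probability and let $r_i^k$ be the escape rates. Consider a jump sequence with $m_i\ge1$ visits to each state $i$. Its contribution to the density of $\hat\tau$ is the product of its rates times $\prod_ie^{-r_i^k\tau_i}\tau_i^{m_i-1}/(m_i-1)!$; compare Ref. [15]. For $\tau>0$ the density is therefore

$$\varphi_k(\tau)=e^{-r^k\cdot\tau}\,\Phi_k(\tau),$$

where $\Phi_k$ is nondecreasing in each coordinate and has no further dependence on $t$.

Fix $p>0$ and $0<\delta<1$, and put $t'=(1-\delta)t$. Choose an open neighborhood $V$ of $p$ in the simplex such that $(1-\delta)p'\le p''$ coordinatewise for all $p',p''\in V$. Then $\varphi_k(\tau)\ge e^{-r_{\max}\delta t}\varphi_k(\tau')$ for all $\tau\in tV$ and $\tau'\in t'V$. Averaging over $\tau'$ and using that $tV$ has the larger volume, we find

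$$\int_{tV}\min_k\varphi_k\ \ge\ e^{-r_{\max}\delta t}\min_k\mathrm{Prob}_k(\hat p\in V\text{ at time }t').$$

Up to a constant factor, the left side is a lower bound on $\tilde P_t$. The exponent is thus at most $r_{\max}\delta+\max_kR_k(p)$. Letting $\delta\to0$ and optimizing over $p$ proves Eq. (A1).

For $N$ independent copies, convexity shows that the pooled variables have rate functions $NR_k$. The density bound applies to each copy. Both exponents are therefore multiplied by $N$.

### 2. Auxiliary relations

For $0\le\lambda\le1$ define

$$C_\lambda(p)=\min_q\,[(1-\lambda)R_0(p,q)+\lambda R_1(p,q)].$$

The bracket is convex in $q$ and affine in $\lambda$. Equation (A1) and the minimax theorem give, for every $p>0$,

$$\sup_\lambda\inf_{p'>0}C_\lambda(p')\ \le\ C\ \le\ \max_\lambda C_\lambda(p). \tag{A2}$$

In Appendices C, D and E 1, we fix an arbitrary $p>0$ and set $T=\max_kR_k(p)$. A bound $C\le KT$ with $K$ independent of $p$ then implies $C\le K\tilde C$.

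For $G_0,G_1>0$, put $G_\lambda=G_0^{1-\lambda}G_1^\lambda$ and

$$J_\lambda(G_0,G_1)=(1-\lambda)G_0+\lambda G_1-G_\lambda.$$

This function is nonnegative and concave in $\lambda$. Direct substitution gives

$$D(n\|a^2)+D(n\|b^2)=(a-b)^2+2D(n\|ab), \tag{A3}$$

$$(1-\lambda)D(n\|G_0)+\lambda D(n\|G_1)=J_\lambda(G_0,G_1)+D(n\|G_\lambda). \tag{A4}$$

With $g=\sqrt{b/a}$, we have $D(a\|b)=a(g^2-1-2\ln g)$. The first two Taylor bounds on $\ln g$ yield

$$D(a\|b)\ge(\sqrt a-\sqrt b)^2,\qquad D(a\|b)\le2(\sqrt a-\sqrt b)^2\ \text{ if }a\le b. \tag{A5}$$

Finally, for balanced $q$ and positive $f_{ij}$ and $\psi_i$,

$$\sum_{ij}D(q_{ij}\|f_{ij})=\sum_{ij}D\Big(q_{ij}\Big\|f_{ij}\frac{\psi_j}{\psi_i}\Big)+\sum_{ij}f_{ij}\Big(1-\frac{\psi_j}{\psi_i}\Big), \tag{A6}$$

because $\sum_{ij} q_{ij}\ln(\psi_j/\psi_i)=0$.

## Appendix B: Two-state sensor

### 1. Upper bound

Exchanging both the states and the signal values maps $\alpha$ to $1-\alpha$. We may thus take $\kappa=1-2\alpha$, and we put $h=\kappa z$. Define

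$$a_k=\sqrt{p_0w^k_{01}},\qquad b_k=\sqrt{p_1w^k_{10}},\qquad G_k=a_kb_k.$$

A balanced flow has $q_{01}=q_{10}$. Equations (A3) and (A4) give $R_k(p)=(a_k-b_k)^2$ and

$$C_\lambda(p)=(1-\lambda)R_0(p)+\lambda R_1(p)+2J_\lambda(G_0,G_1). \tag{B1}$$

Both differences $a_k-b_k$ decrease with $p_1$, and the one with $k=1$ is larger. Hence $\tilde C=d^2$ is attained where $a_1-b_1=b_0-a_0=d$.

At this $p$, choose the time unit such that $G_0G_1=1$. Equation (2) and $a_0+a_1=b_0+b_1$ then imply

$$a_k=s\,\frac{e^{\pm(z+h)/2}}{\cosh\frac{z+h}2},\qquad b_k=s\,\frac{e^{\mp(z-h)/2}}{\cosh\frac{z-h}2},\qquad s^2=\frac{\cosh z+\cosh h}2, \tag{B2}$$

with upper signs for $k=1$. It follows that $G_k=e^{\pm h}$ and $d=(\sinh z)/s$.

For $h=0$, Eqs. (A2) and (B1) give $C=\tilde C$. For $h>0$, the function

$$J_\lambda(e^{-h},e^h)=\cosh h+(2\lambda-1)\sinh h-e^{(2\lambda-1)h}$$

has the maximum $\chi(h)$, attained at $e^{(2\lambda-1)h}=L$. Therefore $C\le d^2+2\chi(h)=K_\alpha(x)\tilde C$.

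### 2. Attainment

Keep the maximizing $\lambda>1/2$ and the numbers (B2). Set

$$X=(1-\lambda)a_0^2+\lambda a_1^2,\qquad Y=(1-\lambda)b_0^2+\lambda b_1^2.$$

We first show that both exceed $L$. For $X$ this follows from

$$X=(1-\lambda)G_0+\lambda G_1+d\,[\lambda a_1-(1-\lambda)a_0]>G_\lambda=L.$$

For $Y$, note that $b_0b_1=\cosh\frac{z+h}2/\cosh\frac{z-h}2\ge\cosh h$, since $h\le z$. The plane curve $h\mapsto(\tanh h,\ln\cosh h)$ starts at the origin and has speed at most one. Together with $1<L<\cosh h$, this gives $\tanh^2h+\ln^2L<h^2$. Consequently

$$Y\ge2\sqrt{\lambda(1-\lambda)}\,b_0b_1\ge\sqrt{1-h^{-2}\ln^2L}\,\cosh h>L.$$

Put $Z=X+Y-2L=d^2+2\chi(h)$ and $p=(X-L,\,Y-L)/Z$. The rates $w^k_{01}=a_k^2/p_0$ and $w^k_{10}=b_k^2/p_1$ obey Eq. (2) and have $\tilde C=d^2$. For any distribution $p'=(p_0u^2,p_1v^2)$ with $u,v>0$, Eq. (B1) gives

$$C_\lambda(p')=Xu^2+Yv^2-2Luv\ge(X-L)u^2+(Y-L)v^2=Z.$$

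Thus $C\ge Z$, which proves Eq. (4).

### 3. Limits

Concavity and nonnegativity imply $J_{1/2}\le\max_\lambda J_\lambda\le2J_{1/2}$. Hence $\chi(z)$ lies between $\cosh z-1$ and twice this value, so that

$$\frac{2\cosh z}{\cosh z+1}\le K_0-1\le\frac{4\cosh z}{\cosh z+1}.$$

Moreover, $\chi(h)=h^2/2+h^4/18+O(h^6)$ for small $h$, and $\chi(h)\sim e^h$ for large $h$. These facts give Eq. (5) and the weak-signal expansion.

In the limit of Eq. (6), the condition $a_0+a_1=b_0+b_1$ gives $p_1=w/(w+4r)$ and $\tilde C=p_1r$. Choosing $q=0$ and concentrating $p$ on either state shows that $C\le\min(w,r)$. Conversely, $C_\lambda(p)\to\lambda wp_0+rp_1$ uniformly in $p$ for each $\lambda<1$. Equation (A2) then gives the matching lower bound.

For $\alpha<0$, fix $w^1_{01}=w^1_{10}=1$ and let $x\to\infty$. Both rates $w^0$ vanish, so the uniform distribution shows that $\tilde C\to0$. Equation (B1) gives $C_{1/2}(p)\to1/2$ uniformly in $p$. Hence $C/\tilde C\to\infty$. The case $\alpha>1$ follows by symmetry.

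## Appendix C: Receptors for one ligand species

We first derive a decomposition valid for any number of species. In a balanced flow, the total binding flux of species $\ell$ equals its total release flux. Call this value $n_\ell(q)$. Let $B_{k\ell}$ and $U_\ell$ be the sums of $p_iw^k_{ij}$ over its binding and release transitions, respectively. Then

$$R_k(p,q)=\rho(q)+\sum_\ell\big[D(n_\ell\|B_{k\ell})+D(n_\ell\|U_\ell)\big], \tag{C1}$$

where $\rho(q)=\sum_{ij} D(q_{ij}\|f_{ij}(q))$ and

$$f_{ij}(q)=p_iw^k_{ij}\times\begin{cases}n_\ell(q)/B_{k\ell}&\text{for binding of }\ell,\\ n_\ell(q)/U_\ell&\text{for release of }\ell,\\ 1&\text{otherwise.}\end{cases}$$

Each $f_{ij}$ is affine in $q$ and independent of $k$. Hence $\rho$ is nonnegative, convex, and independent of $k$.

Now take one species. By symmetry, assume $c=e^{4z}>1$. Choose the time unit such that $B_k=e^{\pm2z}$, and write $U=b^2$ and $G_k=be^{\pm z}$. The function

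$$\Psi(G)=\min_{q\text{ balanced}}\,[\rho(q)+2D(n(q)\|G)]$$

is nonnegative, and it is convex as a partial minimum of a jointly convex function. With $E_k=(b-e^{\pm z})^2$, Eqs. (A3) and (A4) give

$$R_k(p)=E_k+\Psi(G_k),$$

$$C_\lambda(p)=(1-\lambda)E_0+\lambda E_1+2J_\lambda(G_0,G_1)+\Psi(G_\lambda).$$

Let $\delta=J_\lambda(G_0,G_1)/(G_1-G_0)$, so that $0\le\delta\le\chi(z)/(2\sinh z)$. The geometric mean is the convex combination

$$G_\lambda=(1-\lambda+\delta)G_0+(\lambda-\delta)G_1.$$

Convexity and $\Psi(G_1)\ge0$ therefore imply

$$C_\lambda(p)\le T+\delta\,[\Psi(G_0)+4b\sinh z]. \tag{C2}$$

Put $d=b-e^{-z}$. Then $|d|\le\sqrt T$ and $\Psi(G_0)\le T-d^2$. Also $\sinh^2z\le\max_kE_k\le T$. The bracket in Eq. (C2) is thus at most

$$\big[T-d^2+4|d|\sqrt T\big]+4\sinh^2z\,(\coth z-1)\le4T+4T(\coth z-1).$$

Here the first term increases with $|d|$ on $[0,\sqrt T]$. We obtain

$$C_\lambda(p)\le T\Big[1+\frac{2\chi(z)\cosh z}{\sinh^2z}\Big]=K_0(4z)\,T,$$

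which proves Eq. (7).

## Appendix D: Equilibrium networks

On each edge, define $a_k=\sqrt{p_iw^k_{ij}}$, $b_k=\sqrt{p_jw^k_{ji}}$, $G_k=a_kb_k$ and $d_k=|a_k-b_k|$. Under detailed balance,

$$R_k(p)=\sum_{\rm edges}d_k^2.$$

This is the Donsker–Varadhan formula [16]. It follows from Eq. (A6) with $\psi_i=\sqrt{p_i/\pi^k_i}$, where $\pi^k$ is the equilibrium distribution.

The symmetric flow $q_{ij}=q_{ji}=G_\lambda$ is balanced. By Eqs. (A3) and (A4),

$$C_\lambda(p)\le T+2\sum_{\rm edges}J_\lambda(G_0,G_1). \tag{D1}$$

### 1. Inequality for one edge

Relabel $G_0,G_1$ as $G_-\le G_+$, and label $d_0,d_1$ accordingly. We claim that

$$H\equiv\big(\sqrt{G_+}-\sqrt{G_-}\big)^2\le\kappa^2\max\Big\{\frac{(d_-+d_+)^2}4,\ d_-(d_-+d_+)\Big\}. \tag{D2}$$

We have $x=2\ln(a_1/b_1)-2\ln(a_0/b_0)$ and $|\ln(a_k/b_k)|=2\operatorname{arsinh}[d_k/(2\sqrt{G_k})]$. Put $\delta_\pm=\kappa d_\pm$. Equation (2) and the concavity of arsinh on $[0,\infty)$ give

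$$\frac12\ln\frac{G_+}{G_-}\le\frac{\kappa|x|}4\le\operatorname{arsinh}\frac{\delta_-}{2\sqrt{G_-}}+\operatorname{arsinh}\frac{\delta_+}{2\sqrt{G_+}}.$$

After exponentiation this reads

$$\sqrt{G_++\delta_+^2/4}-\delta_+/2\ \le\ \sqrt{G_-+\delta_-^2/4}+\delta_-/2\equiv m.$$

Hence $G_-=m(m-\delta_-)$ and $G_+\le m(m+\delta_+)$, so that

$$\sqrt H\le\frac{\delta_-+\delta_+}{\sqrt{1+\delta_+/m}+\sqrt{1-\delta_-/m}}.$$

If $\delta_-=0$, the denominator is at least $2$. Otherwise it is concave in $1/m\in[0,1/\delta_-]$. It is then at least the smaller of its endpoint values, $2$ and $\sqrt{1+\delta_+/\delta_-}$. This proves Eq. (D2). In particular,

$$H\le\tfrac54\kappa^2(d_0^2+d_1^2),\qquad H\le\tfrac12\kappa^2(3d_-^2+d_+^2). \tag{D3}$$

### 2. Sum over edges

By symmetry between the signal values, assume $\lambda\ge1/2$. Concavity and $J_0=0$ give the reverse Young inequality $J_\lambda\le2\lambda J_{1/2}=\lambda H$ [17].

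For $\lambda\le4/5$, the first bound in Eq. (D3) yields $J_\lambda\le\kappa^2(d_0^2+d_1^2)$ on every edge.

For $\lambda>4/5$, every edge satisfies $J_\lambda\le\frac12\kappa^2(3d_0^2+d_1^2)$. If $G_1\ge G_0$, this follows from the second bound in Eq. (D3). If $G_1<G_0$, we use Eq. (A4) with $n=G_1$ and Eq. (A5) to get

$$J_\lambda\le(1-\lambda)D(G_1\|G_0)\le\tfrac25H\le\tfrac12\kappa^2(d_0^2+d_1^2).$$

In both ranges of $\lambda$, the sum of $J_\lambda$ over the edges is at most $2\kappa^2T$. Equation (D1) now proves Eq. (8).

## Appendix E: Competing ligands

Throughout this appendix, $\mathcal A\ge16$.

### 1. Upper bound

Let $q^k$ minimize $R_k(p,\cdot)$. It is positive, since $D(\cdot\|f)$ has slope $-\infty$ at zero and a symmetric flow can be added on any edge. Lagrange multipliers then give $q^k_{ij}=p_iw^k_{ij}\psi_j^k/\psi_i^k$ for some $\psi^k>0$. Thus $q^k$ has the cycle affinities of the receptor. By Eq. (A6), every balanced $q$ satisfies

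$$R_0(p,q)=R_0(p)+\sum_{ij}D(q_{ij}\|q^0_{ij}). \tag{E1}$$

Write $n_{k\ell}=n_\ell(q^k)$ and define $\xi_\ell\ge0$ by

$$\xi_\ell^2=4\sum_k\big[D(n_{k\ell}\|B_{k\ell})+D(n_{k\ell}\|U_\ell)\big].$$

Equation (C1) gives $\sum_\ell\xi_\ell^2\le8T$. We drop the index $\ell$ when discussing a single species. By Eq. (A5) and the Cauchy–Schwarz inequality,

$$\text{any two of }\sqrt{B_0},\ \sqrt{n_0},\ \sqrt U,\ \sqrt{n_1},\ \sqrt{B_1}\text{ differ by at most }\xi. \tag{E2}$$

*Strongly changed species carry little flux.* Put $\eta=\mathcal A^{-1/2}$ and $\beta=\ln[(1-\eta)(2-\eta)]>0$. Let $S=\{\ell:c_\ell\le1/\mathcal A\}$. For $\ell\in S$,

$$(\sqrt{B_1}-\sqrt U)^2\ge U-2\eta\sqrt{B_0U}\ge(1-\eta)U-\eta B_0.$$

Nonnegativity of $D(n\|(1+s)B)$ means that $D(n\|B)+sB\ge n\ln(1+s)$ for $s>-1$. Together with Eq. (A3), this gives

$$\xi^2/4\ge D(n_0\|B_0)-\eta B_0+D(n_0\|U)+(1-\eta)U\ge\beta n_0.$$

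Likewise, $\xi^2/4\ge\beta n_1$ on the disjoint set $S'=\{\ell:c_\ell\ge\mathcal A\}$. Hence $\sum_Sn_{0\ell}+\sum_{S'}n_{1\ell}\le2T/\beta$. After exchanging the signal values if necessary,

$$Q\equiv\sum_{\ell\in S}n_{0\ell}\le T/\beta.$$

*Stalling the cycles that use these species.* We use a decomposition into cycles aligned with the current, as in Ref. [18]. The cost of stalling them is estimated as in the dissipation bound on current fluctuations [19].

Orient each edge $e$ so that its two fluxes obey $q^0_+\ge q^0_-$. Put $j_e=q^0_+-q^0_-$ and $F_e=\ln(q^0_+/q^0_-)\ge0$. The balanced flow $j$ is a sum of directed simple cycles $\gamma$ with weights $j_\gamma>0$.

Let $\Gamma$ consist of those cycles that use an edge of a species in $S$. Ligand numbers return to their initial values along a cycle, so each such cycle contains a binding step of that species. Therefore $\sum_{\Gamma}j_\gamma\le Q$.

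Let $\theta_e\in[0,1]$ be the fraction of $j_e$ carried by $\Gamma$, with $\theta_e=0$ if $j_e=0$. Set $q_\pm=0$ on all edges of species in $S$. On the other edges, set

$$q_\pm=(1-\theta_e)\,q^0_\pm+\theta_e\sqrt{q^0_+q^0_-}.$$

The net current of $q$ is $j$ with the cycles in $\Gamma$ removed, so $q$ is balanced. The sum $q_++q_-$ increases on no edge, and hence $n_\ell(q)\le n_{0\ell}$.

The edges of $S$ contribute $2Q$ to the sum in Eq. (E1). By convexity and Eq. (A3), any other edge contributes at most

$$\theta_e\Big(\sqrt{q^0_+}-\sqrt{q^0_-}\Big)^2=\theta_ej_e\tanh(F_e/4)\le\theta_ej_eF_e/4.$$

Since $\sum_e\theta_ej_eF_e=\sum_\Gamma j_\gamma\sum_{e\in\gamma}F_e\le\mathcal AQ$, we obtain

$$R_0(p,q)\le W\equiv T+(\mathcal A/4+2)\,T/\beta. \tag{E3}$$

*Cost under the other signal value.* By Eq. (C1),

$$R_1(p,q)-R_0(p,q)=\sum_\ell\Delta_\ell,\qquad\Delta=B_1-B_0-n\ln c,$$

where $n=n_\ell(q)$. Put $v=|\ln c|/2$. Equation (E2) and $e^v-1\ge v$ give $v\min_k\sqrt{B_k}\le\xi$. There are three cases.

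(i) If $\ell\in S$, then $n=0$ and $\Delta\le0$.

(ii) If $1/\mathcal A<c\le1$, then $B_0-B_1\ge2vB_1$ and $n\le n_0$. With Eq. (E2),

$$\Delta\le2v(n_0-B_1)\le2v\big(2\xi\sqrt{B_1}+\xi^2\big)\le(4+\ln\mathcal A)\,\xi^2.$$

(iii) If $c>1$, we use $B_0-n\le2\sqrt{B_0}(\sqrt{B_0}-\sqrt n)$ and Eqs. (A5) and (E2) to get

$$\Delta=D(B_0\|B_1)+2v(B_0-n)\le2\xi^2+4\xi\sqrt{D(n\|B_0)}.$$

Equations (C1) and (E3) give $\sum_\ell D(n_\ell(q)\|B_{0\ell})\le W$. Summing over species with the Cauchy–Schwarz inequality, we find

$$C\le\max_kR_k(p,q)\le W+8(4+\ln\mathcal A)\,T+4\sqrt{8TW}.$$

As $\beta=\ln2-O(\mathcal A^{-1/2})$, this proves the upper bound in Eq. (9).

### 2. Lower bound

Take a chain of ligand-free states $1,\dots,M$ with forward rate $f_+$ and backward rate $f_-$, where $f_+-f_-=1$ and $f_+/f_-=e^F$. Add two states $a$ and $b$, each holding one ligand of its own species. For $s\in\{a,b\}$, set

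$$w_{Ms}=u_s,\qquad w_{sM}=\zeta,\qquad w_{s1}=\tfrac12,\qquad w_{1s}=\zeta u_s.$$

The concentrations are $(u_a,u_b)=(1,\epsilon)$ for $k=0$ and $(\epsilon,1)$ for $k=1$. Choose $\zeta=1/\mathcal A$ and

$$(M-1)F=\mathcal A-\ln(\mathcal A^2/2).$$

The two cycles through the chain then have affinity $\mathcal A$. The only other simple cycle passes through both $a$ and $b$ and has affinity zero.

To bound $\tilde C$, take $p$ uniform. For $k=0$, let $(M+2)q$ equal $f_\pm$ on the chain, one on $M\to a\to1$, and zero elsewhere. This flow is balanced, and

$$(M+2)R_0(p,q)=D(1\|\tfrac12)+\tfrac12+3\zeta+\epsilon(1+\zeta)=\ln2+3\zeta+\epsilon(1+\zeta).$$

For $k=1$, routing the flow through $b$ gives the same value. Hence

$$\limsup_{\epsilon\to0}\tilde C\le\frac{\ln2+3/\mathcal A}{M+2}. \tag{E4}$$

To bound $C$, combine Eqs. (A2), (A4) and (A6) at $\lambda=1/2$. For any $\psi>0$,

$$C\ge\min_i\sum_j\Big[\frac{w^0_{ij}+w^1_{ij}}2-\sqrt{w^0_{ij}w^1_{ij}}\ \frac{\psi_j}{\psi_i}\Big]. \tag{E5}$$

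Take $\psi_i=e^{-Fi/2}$ on the chain and $\psi_a=\psi_b=\epsilon^{-1/4}$. As $\epsilon\to0$, the negative terms vanish for all transitions into or out of $a$ and $b$. A forward chain step contributes $f_+-\sqrt{f_+f_-}\ge1/2$, and a backward step contributes $f_--\sqrt{f_+f_-}\ge-1/2$. The two binding steps from $M$ together contribute one in the limit.

The limiting sum in Eq. (E5) is therefore at least $1/2$ at the states $1$, $M$, $a$ and $b$. At the interior states of the chain it equals $\tanh(F/4)$. Thus

$$\liminf_{\epsilon\to0}C\ge\min\{1/2,\ \tanh(F/4)\}.$$

Dividing by Eq. (E4) and letting $M\to\infty$ gives

$$\mathcal K(\mathcal A)\ge\frac{\mathcal A-\ln(\mathcal A^2/2)}{4\ln2+12/\mathcal A}=\frac{\mathcal A}{4\ln2}-O(\ln\mathcal A),$$

which completes the proof of Eq. (9).
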